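\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Cost of Givens and TSQR Elimination\\ in an Oblique Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study $QR$ factorization in the inner product of a symmetric positive definite matrix $A$ of order $m$, using isometries that modify few rows, as Givens $QR$ and TSQR do when $A=I$. For deterministic algorithms that reduce each of $n\le m/2$ columns before reading the next, the optimal worst case number of two-row transformations is $\Theta(mn\,\kappa(A)^{1/2})$. For transformations of $b$ rows with $2n\le b\le m/2$, and with all columns known in advance, it is $\Theta((m/b)\kappa(A)^{1/2})$. We also determine the column-by-column count when $A$ is the Dirichlet Laplacian of a cubic grid and $n\le m/4$. It is $\Theta(nm^{3/2})$ in one dimension, $\Theta(nm\log m)$ in two, and $\Theta(nm)$ in each higher dimension. Finally we give an example on which every two-row scheme can lose orthogonality of order $\min\{1,u\kappa(A)\}$ in the standard rounding model, even if only the stored entries are rounded. Apart from dimensional factors, such schemes cannot improve the orthogonality bound of Lowery and Langou in that model.

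\section{Introduction}\label{intro}

Let $A\in\R^{m\times m}$ be symmetric positive definite and let $Z\in\R^{m\times n}$ have full column rank. The oblique $QR$ factorization is $Z=QR$, with $Q^TAQ=I$ and $R$ upper triangular. Lowery and Langou~\cite{LL} analyze algorithms for it that are based on the normal equation or on a factorization of $A$. The best of these lose orthogonality in proportion to $u\|A\|_2\|Q\|_2^2$, where $u$ is the unit roundoff. They point out that their list contains no counterpart of the Householder or the Givens algorithm. We ask what a Givens algorithm would have to cost, and whether it could improve their bound.

As in~\cite{LL}, a matrix $G$ is \emph{$A$-invariant} if $G^TAG=A$. We say that such a matrix \emph{acts on} a subspace $\V$ if $\range(G-I)\subseteq\V$. Equivalently, it fixes every vector that is $A$-orthogonal to $\V$. The matrices that act on $\V$ form a group. If $G$ acts on $\V$ and $T$ is $A$-invariant, then $TGT^{-1}$ acts on $T\V$.

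Suppose that $X^TAX=Y^TAY$ and $\range(X-Y)\subseteq\V$, and let $\Pi$ be the $A$-orthogonal projector onto $\V$. Then $(I-\Pi)X=(I-\Pi)Y$, so $\Pi X$ and $\Pi Y$ have the same Gram matrix. Some isometry of $\V$ therefore maps $\Pi X$ to $\Pi Y$. Extending it by the identity gives the following standard form of Witt's theorem.

\begin{theorem}\label{thm:witt}
If $X^TAX=Y^TAY$ and $\range(X-Y)\subseteq\V$, then $GX=Y$ for some $G$ that acts on $\V$.
\end{theorem}

A \emph{$b$-row transformation} is an $A$-invariant matrix $G$ for which $G-I$ has at most $b$ nonzero rows. It may read all rows of its argument. When $b=2$ it is a rotation or a reflection of a coordinate plane. The new entries of $Gx$ are obtained from the corresponding $b$ entries of $x$ and $Ax$, so $G$ is cheap to apply when $A$ is sparse and $b$ is small.

A \emph{reduction} of $Z$ is a sequence of such transformations for which $G_N\cdots G_1Z$ is upper triangular. Let $U\in\R^{m\times n}$ be the inverse of the upper Cholesky factor of the leading $n\times n$ block of $A$, padded with zero rows. Then $U^TAU=I$, and a reduction gives the factorization through
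\begin{equation}\label{eq:form}
G_N\cdots G_1Z=UR,\qquad Q=G_1^{-1}\cdots G_N^{-1}U .
\end{equation}
Our measure of cost is $N$. We do not charge for the arithmetic used to choose the $G_t$.

A \emph{panel algorithm of width $p\le n$} is a deterministic rule that knows $A$ and reads $Z$ in panels of $p$ columns, the last of which may be narrower. It must make the columns read so far upper triangular before it reads the next panel. It is free to destroy and restore earlier zeros along the way. The usual Givens algorithm has $p=1$ and $b=2$. The choice $p=n$ places no restriction on the reduction. For $A=I$, the sequential TSQR algorithm~\cite{DGHL} has $p=n$ and uses $\lceil(m-n)/(b-n)\rceil$ transformations of $b$ rows.

The stability of oblique Gram--Schmidt is analyzed in~\cite{RTSK}, and that of shifted Cholesky $QR$ in~\cite{FKNYY}. Gulliksson and Wedin~\cite{GW} use invariant transformations for diagonal weights. For general $A$ the Householder algorithm has been supplied by Shao~\cite{Shao}, building on Trefethen~\cite{Tref}; see also~\cite{HS}. The matrix $U$ above is Shao's. His reflectors may modify all $m$ rows.

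The closest earlier work on the number of transformations concerns rotations of $\R^3$. Lowenthal~\cite{Low} proved that $\lceil\pi/\alpha\rceil+1$ rotations about two axes at an angle $\alpha\le\pi/2$ are necessary and sufficient to express every rotation. Hamada~\cite{Ham} found the minimum for each given rotation, and Silva Leite~\cite{SL} gives bounds on the order of generation of $SO(m)$. Growth with the reciprocal of an angle is thus a classical phenomenon. We know of no earlier bounds that are sharp jointly in $m$ and $\kappa(A)$, and of none for the Laplacian.

In Section~\ref{sec:upper} we construct a reduction for every $A$. In Section~\ref{sec:dense} we show that, for $2p\le b\le m/2$ and $n\le m/2$, its length has the optimal worst case order among panel algorithms. This order is $\kappa(A)^{1/2}$ times the Euclidean one. Section~\ref{sec:stab} gives the lower bound on the loss of orthogonality. Sections~\ref{sec:lapup} and~\ref{sec:laplow} give matching bounds for column-by-column algorithms when $A$ is a discrete Laplacian. The logarithm in two dimensions is the most delicate of these bounds.

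\paragraph{Notation.}
We write $\|X\|_A=\|A^{1/2}X\|_2$ for vectors and matrices, and
\[
\kappa=\kappa(A),\qquad \gamma=\arctan\kappa^{-1/2},\qquad\text{so that}\qquad
\tfrac{\pi}{4}\kappa^{-1/2}\le\gamma\le\kappa^{-1/2}.
\]
Angles, projectors and reflectors refer to the $A$ inner product. The span of the coordinate vectors $e_1,\dots,e_j$ is $\V_j$, and $e$ is the vector of ones. Arithmetic is exact except in Section~\ref{sec:stab}. The letter $c$ stands for a positive constant that depends at most on the dimension $d$ of the grid and need not be the same at each occurrence.

\section{Factorization based on Row Transformations}\label{sec:upper}

Let $p<b\le m$. Algorithm~\ref{alg:row}, which we call ROW-QR, processes a panel with one transformation $G$ that acts on a subspace of dimension at most $p$. For $p=1$ this is a reflector, as in~\cite{Tref,Shao}. The new step is to factor $G$ into $b$-row transformations.

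\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$Z\in\R^{m\times n}$, $A\in\R^{m\times m}$, integers $p<b$}
\Output{a reduction of $Z$ by $b$-row transformations}
\For{each panel, with $j$ columns already reduced}{
apply the stored transformations to the panel, giving $Y$\;
write $Y=U_{:,1:j}R_1+XR_2$, with $[U_{:,1:j},X]$ $A$-orthonormal and $R_2$ upper triangular\;
let $U'$ be the columns of $U$ that correspond to the panel\;
choose $G$ acting on $\range(X-U')$ with $GX=U'$\;
factor $G$ into $b$-row transformations and store them\;
}
\caption{ROW-QR}\label{alg:row}
\end{algorithm}

The matrix $G$ exists by Theorem~\ref{thm:witt}. It fixes $\V_j$, since $X-U'$ is $A$-orthogonal to $\V_j$. Hence it leaves the reduced columns unchanged and makes the panel upper triangular.

To factor $G$, choose $W\in\R^{m\times p}$ with $W^TAW=I$ such that $G$ acts on $\range(W)$. An \emph{assembly} of $W$ of length $\ell$ and height $\rho$ is a sequence
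\[
0=Y_0,\;Y_1,\dots,Y_\ell=W,\qquad \|Y_t\|_A\le\rho,
\]
in which consecutive matrices differ in at most $b-p$ of the rows $p+1,\dots,m$. We will turn an assembly into a product of transformations. Fix a positive integer $s$ with $\rho\sin(\pi/(4s))\le1$.

Let $\Pi$ be the projector onto $\V_p$. Multiplying all $Y_t$ on the right by one orthogonal matrix changes neither the height nor $\range(W)$. By the singular value decomposition we may therefore assume that
\[
\Pi W=E\cos\Theta,\qquad (I-\Pi)W=F\sin\Theta .
\]
Here $\Theta$ is diagonal with entries $\theta_i\in[0,\pi/2]$, and the columns of $E$ are an $A$-orthonormal basis of $\V_p$. The column $F_i$ is zero when $\theta_i=0$. The other columns of $F$ are $A$-orthonormal and $A$-orthogonal to $\V_p$.

Let $D$ be diagonal with entries $\sin(\theta_i/(2s))/\sin\theta_i$, taken to be zero when $\theta_i=0$. This quotient increases with $\theta_i$, because $x\cot x$ decreases on $(0,\pi/2]$. So $\|D\|_2\le\sin(\pi/(4s))\le1/\rho$. The matrices $M_t=(I-\Pi)Y_tD$ satisfy $\|M_t\|_A\le1$, and we can define
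\[
X_t=M_t+E\,(I-M_t^TAM_t)^{1/2}.
\]
Then $X_t^TAX_t=I$, and $X_t$ agrees with $Y_tD$ in rows $p+1,\dots,m$. By Theorem~\ref{thm:witt}, $X_{t-1}$ is mapped to $X_t$ by a transformation of the first $p$ rows and at most $b-p$ others. The product $P$ of these $\ell$ transformations maps $X_0=E$ to
\[
X_\ell=E\cos\frac{\Theta}{2s}+F\sin\frac{\Theta}{2s}.
\]

This covers only a fraction of the way from $E$ to $W$. We cover the rest by repeating a product of two reflections, as in amplitude amplification~\cite{BHMT}. Let
\[
J=I-2\Pi,\qquad J'=PJP^{-1}=I-2X_\ell X_\ell^TA .
\]
The spaces $\operatorname{span}(E_i,F_i)$ are mutually $A$-orthogonal and invariant under $J$ and $J'$. If $\theta_i>0$, then $J$ and $J'$ restrict to reflections of the $i$-th plane whose normals make the angle $\theta_i/(2s)$. Their product $J'J$ rotates that plane by $\theta_i/s$, from $E_i$ towards $F_i$. If $\theta_i=0$, then $J'JE_i=E_i$. It follows that $(J'J)^sE=W$. Hence
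\[
T=(JPJP^{-1})^s\qquad\text{satisfies}\qquad TW=E .
\]
Each $J$ modifies only the first $p$ rows, so it can be merged with a neighboring factor. Thus $T$ is a product of $2s\ell$ transformations of $b$ rows. Finally $G=T^{-1}(TGT^{-1})T$, where the middle factor acts on $\V_p$ and can also be merged. We have proved the following.

\begin{theorem}\label{thm:assembly}
Let $W\in\R^{m\times p}$ satisfy $W^TAW=I$ and have an assembly of length $\ell$ and height $\rho$. Let $s$ be a positive integer with $\rho\sin(\pi/(4s))\le1$. Then every $G$ that acts on $\range(W)$ is a product of at most $4s\ell$ transformations of $b$ rows.
\end{theorem}

The simplest assembly copies the rows of $W$ in order. For $t\ge1$ let $Y_t$ consist of the first $\min\{m,p+t(b-p)\}$ rows of $W$, padded with zeros. Its length is $\lceil(m-p)/(b-p)\rceil$. To bound its height we use Wielandt's inequality~\cite[Section~7.4]{HJ}, which states that $x^Ty=0$ implies
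\[
|x^TAy|\le\frac{\kappa-1}{\kappa+1}\|x\|_A\|y\|_A=\cos(2\gamma)\|x\|_A\|y\|_A .
\]
For such vectors $\|x+y\|_A\ge\sin(2\gamma)\|x\|_A$. Taking $x=Y_tv$ and $y=(W-Y_t)v$ shows that $\rho=1/\sin(2\gamma)$ is a valid height. We may therefore use $s=\lceil\pi/(8\gamma)\rceil$.

If $p=n$, half of the work can be saved. Take $W$ with the same range as $Z$. Then $T$ maps $\range(Z)$ to $\V_n$, and a transformation of the first $n$ rows maps $TQ$ to $U$. We merge it with the last factor of $T$. Theorem~\ref{thm:upper} collects the two counts.

\begin{theorem}\label{thm:upper}
Let $p<b\le m$, $s=\lceil\pi/(8\gamma)\rceil$ and $\ell=\lceil(m-p)/(b-p)\rceil$. For every $A$ and $Z$, ROW-QR uses at most $4s\ell\lceil n/p\rceil$ transformations of $b$ rows. If $p=n$, then $2s\ell$ transformations suffice.
\end{theorem}

\section{Lower Bound for a Dense Inner Product}\label{sec:dense}

We now show that the factor $\kappa^{1/2}$ in Theorem~\ref{thm:upper} is necessary. Let $2\le b\le m/2$ and $\kappa\ge1$, and take
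\begin{equation}\label{eq:A}
A=I-\Big(1-\frac1\kappa\Big)\frac{ee^T}{m},\qquad q=ae,\qquad a=\sqrt{\kappa/m}.
\end{equation}
The eigenvalues of $A$ are $1$ and $1/\kappa$, and $\|q\|_A=1$. The inverse of $A$ is a covariance matrix of equally correlated observations, so this is an instance of the least squares application described in~\cite{LL}.

Let $\mu(v)=e^Tv/m$ be the mean of a vector $v$. Then
\begin{equation}\label{eq:norm}
\|v\|_A^2=\|v-\mu(v)e\|_2^2+\mu(v)^2/a^2,\qquad q^TAv=\mu(v)/a .
\end{equation}
Suppose that $v$ has at most $m/2$ nonzero entries. By the Cauchy--Schwarz inequality, $m\mu(v)^2\le\|v\|_2^2/2$, and so $\|v-\mu(v)e\|_2^2\ge\|v\|_2^2/2\ge m\mu(v)^2$. With \eqref{eq:norm} this gives
\begin{equation}\label{eq:sparse}
\|v\|_A^2\ge\tfrac12\|v\|_2^2,\qquad
|q^TAv|\le\frac{\|v\|_A}{\sqrt{\kappa+1}}=\sin\gamma\;\|v\|_A .
\end{equation}

Consider $N$ transformations of $b$ rows that take $q$ to a vector with at most $m/2$ nonzero entries. As in the three-dimensional argument of~\cite{Ham}, we follow the angle to a fixed vector. Here, however, the angle is estimated only once for each group of $g=\lfloor m/(2b)\rfloor$ consecutive transformations.

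Let $x$ and $y$ be the vectors before and after a group. They have unit $A$-norm and differ in at most $m/2$ entries. If $x\ne y$, the reflector $H$ with normal $x-y$ exchanges them. By \eqref{eq:sparse}, $\|Hq-q\|_A\le2\sin\gamma$, which means that $\angle(Hq,q)\le2\gamma$. Therefore
\[
\angle(q,y)=\angle(Hq,x)\le\angle(q,x)+2\gamma .
\]
The angle starts at zero. By \eqref{eq:sparse} it ends at $\pi/2-\gamma$ or more. Hence $2\gamma\lceil N/g\rceil\ge\pi/2-\gamma$, and
\begin{equation}\label{eq:low}
N\ge g\Big(\frac{\pi}{4\gamma}-\frac32\Big).
\end{equation}
At least $m/2$ entries of $q$ must change, so also $N\ge g$. Combining this with \eqref{eq:low} and $g\ge m/(4b)$ gives
\begin{equation}\label{eq:low2}
N\ge\frac{\pi g}{10\gamma}\ge\frac{m\kappa^{1/2}}{13b}.
\end{equation}

A panel algorithm can be made to pay this cost for every panel, by an argument that applies to any $A$. Suppose that $z\notin\V_n$ cannot be mapped into $\V_n$ by fewer than $N_0$ transformations. Let $T$ be the product of the transformations issued so far. The earlier columns of $Z$ lie in $T^{-1}\V_n$, and $T^{-1}z$ does not. Choose the next panel so that all columns so far are orthonormal in the Euclidean sense and their span contains $T^{-1}z$. The transformations issued for this panel must map $z$ into $\V_n$. Repeating the choice produces a matrix $Z$ with $Z^TZ=I$ on which the total count is
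\begin{equation}\label{eq:adv}
N\ge\lceil n/p\rceil N_0 .
\end{equation}

For comparison, if $2p\le b\le m/2$, the quantities in Theorem~\ref{thm:upper} satisfy $s\le\frac32\kappa^{1/2}$ and $\ell\le5m/(2b)$. Together with \eqref{eq:low2} and \eqref{eq:adv} this determines the worst case.

\begin{theorem}\label{thm:main}
Let $1\le p\le n\le m/2$, $2p\le b\le m/2$ and $\kappa\ge1$. Let $N^*$ be the least number of $b$-row transformations with which a panel algorithm of width $p$ can reduce every $Z$, for every $A$ of condition number at most $\kappa$. Then
\[
\frac1{13}\Big\lceil\frac np\Big\rceil\frac mb\,\kappa^{1/2}
\;\le\;N^*\;\le\;
15\Big\lceil\frac np\Big\rceil\frac mb\,\kappa^{1/2}.
\]
The lower bound holds for the matrix \eqref{eq:A} and a matrix $Z$ with $Z^TZ=I$. For $p=n$ it holds for every reduction of every $Z$ whose range contains $e$.
\end{theorem}

\subsection{Comments}\label{sec:comments}

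For $p=n$ the bounds are asymptotically within a factor of two. As $\kappa$, $m/b$ and $b/n$ tend to infinity, \eqref{eq:low} and Theorem~\ref{thm:upper} give
\[
\frac\pi8-o(1)\le\frac{N^*}{(m/b)\kappa^{1/2}}\le\frac\pi4+o(1).
\]
Euclidean TSQR makes one pass over the rows. An analogue built from $A$-invariant transformations needs the equivalent of $\Theta(\kappa^{1/2})$ passes in the worst case, whatever reduction tree it uses.

The factor $\lceil n/p\rceil$ does depend on the panel restriction, at least for the matrix \eqref{eq:A}. To see this, let $b=2$. If $e^Tw=0$, then $\|w\|_A=\|w\|_2$, and copying the entries of $w/\|w\|_A$ in order is an assembly of height one. The reflector with normal $w$ then costs at most $4(m-1)$ transformations. If all of $Z$ is known, choose $G$ acting on $\range(Q-U)$ with $GQ=U$, and let $H$ be a reflector or the identity with $HGe=e$. The matrix $HG$ acts on a subspace of $e^\perp$ of dimension at most $n+1$. It is therefore a product of at most $n+1$ of these cheap reflectors. Only $H$ is expensive, and the total is $O(mn+m\kappa^{1/2})$.

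\section{Stability Analysis of Row Transformations}\label{sec:stab}

A long reduction might still be worthwhile if it were more accurate. We examine this in a model that favors the algorithm. The factor $Q$ is accumulated as in \eqref{eq:form}. Each transformation is exactly $A$-invariant and is applied exactly, and only the entries that it writes are rounded.

Take $A$ from \eqref{eq:A} with $2\le b\le m/2$ and $\kappa\ge64m$, so that $a\ge8$. Let $Z=e$ and fix any reduction. Put $H_t=G_{N+1-t}^{-1}$, and let $S_t$ be the set of nonzero rows of $H_t-I$. The exact iterates are $x_0=\pm e_1/\|e_1\|_A$ and $x_t=H_tx_{t-1}$, with the sign chosen so that $x_N=q$. The computed iterates are $\tilde x_0=x_0$ and
\begin{equation}\label{eq:model}
\tilde y_t=H_t\tilde x_{t-1},\qquad
\tilde x_{t,i}=\tilde y_{t,i}(1+\delta_{t,i}),\qquad
|\delta_{t,i}|\le u,\qquad \delta_{t,i}=0\ \text{ for } i\notin S_t .
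\end{equation}

We choose the errors as follows. If $\|\tilde x_{t-1}-x_{t-1}\|_A\le1/9$, set
$\delta_{t,i}=u\sign(\tilde y_{t,i}(Ax_t)_i)$ for $i\in S_t$. Otherwise set $\delta_{t,i}=0$. Let $\omega_t=x_t^TA\tilde x_t-1$. Then $\omega_0=0$, and by $A$-invariance
\begin{gather}
\omega_t-\omega_{t-1}=\sum_{i\in S_t}\delta_{t,i}\,\tilde y_{t,i}(Ax_t)_i\ge0,\label{eq:omega}\\
\|\tilde x_N\|_A^2-1=2\omega_N+\|\tilde x_N-x_N\|_A^2 .\label{eq:loss}
\end{gather}
If $\|\tilde x_t-x_t\|_A$ ever exceeds $1/9$, it keeps its value from then on, and \eqref{eq:loss} is at least $1/81$. Assume that this does not happen. Then $\|\tilde y_t-x_t\|_A\le1/9$ for all $t$.

By \eqref{eq:norm}, every vector $v$ satisfies $|v_i-\mu(v)|\le\|v\|_A$ and $|v_i|\le(a+1)\|v\|_A$. Since $x_0$ has a zero entry, $\mu(x_0)\le1<a/2$, whereas $\mu(x_N)=a$. Let $t_0$ be the last index with $\mu(x_{t_0})<a/2$. For $t>t_0$ and all $i$,
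\begin{equation}\label{eq:large}
\tilde y_{t,i}\ge\frac a2-1-\frac{a+1}{9}\ge\frac a4 .
\end{equation}
Now let $v=x_t-x_{t-1}$, which is supported in $S_t$. The equality $\|x_t-v\|_A=\|x_t\|_A$ and \eqref{eq:sparse} give
\[
\tfrac12\|v\|_2^2\le\|v\|_A^2=2v^TAx_t\le2\|v\|_2\sum_{i\in S_t}|(Ax_t)_i| .
\]
Since $m|\mu(v)|\le\sqrt b\,\|v\|_2$, we obtain
\begin{equation}\label{eq:grad}
\sum_{i\in S_t}|(Ax_t)_i|\ge\frac{m}{4\sqrt b}\,|\mu(x_t)-\mu(x_{t-1})| .
\end{equation}
Substituting \eqref{eq:large} and \eqref{eq:grad} into \eqref{eq:omega} and summing over $t>t_0$ yields
\[
\omega_N\ge u\cdot\frac a4\cdot\frac{m}{4\sqrt b}\cdot\frac a2=\frac{u\kappa}{32\sqrt b}.
\]
With \eqref{eq:loss} and $\|A\|_2\|q\|_2^2=\kappa$, this proves the next theorem.

\begin{theorem}\label{thm:stab}
Let $A$ be given by \eqref{eq:A} with $\kappa\ge64m$, let $Z=e$, and let $2\le b\le m/2$. For every reduction of $Z$ by $b$-row transformations there are rounding errors in \eqref{eq:model} for which $\tilde Q=\tilde x_N$ satisfies
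\[
\|\tilde Q^TA\tilde Q-I\|_2\ge
\min\Big\{\frac1{81},\ \frac{u\|A\|_2\|Q\|_2^2}{16\sqrt b}\Big\}
=\min\Big\{\frac1{81},\ \frac{u\kappa}{16\sqrt b}\Big\}.
\]
\end{theorem}

Lowery and Langou regard $u\|A\|_2\|Q\|_2^2$ as the best one can expect, because an error of this size arises in forming $Q^TAQ$. Theorem~\ref{thm:stab} shows that row transformations meet the same limit even when all products with $A$ are exact. By contrast, a single Householder reflector applied in the model \eqref{eq:model} rounds $q$ only once. Its error in the $A$-norm is at most $u\kappa^{1/2}$, and its loss of orthogonality is at most $2u\kappa^{1/2}+u^2\kappa$. The theorem concerns the errors permitted by the standard model. It does not assert that rounding to nearest produces them.

\section{Factorization for the Discrete Laplacian}\label{sec:lapup}

For a particular $A$ the count can be far below the worst case. The performance study in~\cite{LL} contrasts dense and tridiagonal inner products, and we now turn to $\operatorname{tridiag}(-1,2,-1)$ and its analogues in higher dimensions. Throughout, $p=1$ and $b=2$.

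Let $\Gamma=\{1,\dots,k\}^d$ with $k\ge8$, ordered lexicographically, and let $m=k^d$. Vectors are functions on $\Gamma$, extended by zero to $\mathbb{Z}^d$. For an edge joining neighbors $i$ and $i'$, write $|\Delta x|=|x(i)-x(i')|$. The Dirichlet Laplacian is defined by
\[
x^TAx=\sum_{\text{edges of }\mathbb{Z}^d}|\Delta x|^2 .
\]
Its smallest eigenvalue is $4d\sin^2(\pi/(2k+2))\ge k^{-2}$, and $\kappa(A)$ has order $k^2$. For a cube $B$, the \emph{energy} $\En_B(x)$ is the same sum over the edges with both ends in $B$. Put
\[
\eta=\begin{cases}1,&d=1,\\(\log k)^2,&d=2,\\k^{d-2},&d\ge3,\end{cases}
\qquad\qquad
f_d(m)=\begin{cases}m^{3/2},&d=1,\\m\log m,&d=2,\\m,&d\ge3.\end{cases}
\]
We will show that every vector of unit $A$-norm has an assembly of height $c$ and length at most $cf_d(m)$.

\paragraph{Filling a cube.}
We first construct a cube $B$ of side at least $2k$ and functions $\psi_t:B\to[0,1]$, with consecutive functions differing in at most one point, such that
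\begin{equation}\label{eq:fill}
\psi_0=0,\qquad\psi_r=1,\qquad r\le(8k)^d,\qquad\En_B(\psi_t)\le c\eta\quad(0\le t\le r).
\end{equation}
For $d=1$ it is enough to switch the points of an interval of length $2k$ from $0$ to $1$ in order. For $d\ge2$ such a sharp front has energy of order $k^{d-1}$. We smooth it by subdividing into overlapping cubes.

Choose $L$ with $4k\le2^L<8k$. For $1\le j\le L$ let $\epsilon_j=1/(4L)$ if $d=2$, and $\epsilon_j=2^{-(L-j)/2}/16$ if $d\ge3$. In both cases $\epsilon_j$ is nondecreasing and $\sum_j\epsilon_j\le1/4$. Define
\[
w_j=\lceil\epsilon_j2^j\rceil,\qquad a_0=1,\qquad a_j=2a_{j-1}-(w_j-1).
\]
Since $a_j2^{-j}=1-\sum_{i\le j}(w_i-1)2^{-i}$, we have $\frac34 2^j\le a_j\le2^j$. A cube of level $j$ has side $a_j$. Its \emph{children} are the $2^d$ cubes of level $j-1$ placed in its corners.

On $\{1,\dots,a_j\}$ let $\chi$ equal $0$ up to $a_j-a_{j-1}$, equal $1$ from $a_{j-1}+1$ on, and be linear on the $w_j$ edges in between. The tensor products of $\chi$ and $1-\chi$ are nonnegative weights $\zeta_1,\dots,\zeta_{2^d}$ with sum one. Each weight vanishes outside one child, and we number the children accordingly. The sum $\sum_\alpha|\Delta\zeta_\alpha|$ equals $2/w_j$ on $dw_ja_j^{d-1}$ edges of the cube, which we call its \emph{ramp edges}. It is zero on the other edges.

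At level $0$ the sequence is $0,1$. At level $j$, for $\alpha=1,\dots,2^d$ in turn, we take
\[
\psi=\zeta_1+\dots+\zeta_{\alpha-1}+\zeta_\alpha\psi',
\]
where $\psi'$ runs through the sequence of level $j-1$ on child $\alpha$. This sequence goes from $0$ to $1$ in $2^{dj}$ steps, each of which changes at most one point. We let $B$ be a cube of level $L$.

It remains to bound the energy. On an edge inside child $\alpha$,
\[
|\Delta\psi|\le\sum_\beta|\Delta\zeta_\beta|+|\Delta\psi'| .
\]
On any other edge $\zeta_\alpha$ vanishes at one end, and the inequality holds without its last term. A member $\psi$ of the final sequence thus determines nested cubes, one at each level, such that $|\Delta\psi|$ is at most the sum of $2/w_j$ over the levels at which the edge is a ramp edge. If $j$ is the lowest such level, then
\[
|\Delta\psi|\le\min\Big\{1,\sum_{i\ge j}\frac{2}{\epsilon_j2^i}\Big\}
\le\min\Big\{1,\frac4{\epsilon_j2^j}\Big\}\le\frac8{w_j}.
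\]
Consequently
\[
\En_B(\psi)\le\sum_{j=1}^L dw_j2^{j(d-1)}\frac{64}{w_j^2}
\le64d\sum_{j=1}^L\frac{2^{j(d-2)}}{\epsilon_j}.
\]
The last sum is $4L^2$ for $d=2$, and at most $c2^{L(d-2)}$ for $d\ge3$. This proves \eqref{eq:fill}.

\paragraph{Assembling a vector.}
Let $\|z\|_A=1$ and $h=\eta^{-1/2}$. Let $z^{(\nu)}$ be $z$ with its entries clipped to $[-\nu h,\nu h]$. Then $z^{(0)}=0$, and $z^{(\nu)}=z$ for large $\nu$. Translate $B$ so that it contains $\Gamma$, and pass from $z^{(\nu)}$ to $z^{(\nu+1)}$ through the vectors
\[
y=(1-\psi_t)z^{(\nu)}+\psi_tz^{(\nu+1)},\qquad t=0,\dots,r,
\]
where products are entrywise. Clipping does not increase differences, and $|z^{(\nu+1)}-z^{(\nu)}|\le h$. So $|\Delta y|\le|\Delta z|+h|\Delta\psi_t|$ on the edges inside $\Gamma$, and $|\Delta y|\le|\Delta z|$ on the edges that leave $\Gamma$. Hence
\[
\|y\|_A\le1+h\,\En_B(\psi_t)^{1/2}\le c .
\]

Discard the steps that do not change $y$. The entry at $i$ changes during only $\lceil|z(i)|/h\rceil$ of the passes. At least $k^d$ translates of $B$ contain $\Gamma$. Averaged over them, the number of steps of one pass that change a given point is at most $r/k^d\le8^d$. For some translate, the length of the assembly is therefore at most
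\[
8^d\sum_{i\in\Gamma}\Big(1+\frac{|z(i)|}h\Big)
\le8^d\big(m+\sqrt{m\eta}\,\|z\|_2\big)
\le8^d\big(m+k\sqrt{m\eta}\big)\le cf_d(m).
\]
Theorem~\ref{thm:assembly} now applies with a constant $s$, and gives the following.

\begin{theorem}\label{thm:lapup}
For the Dirichlet Laplacian on $\{1,\dots,k\}^d$, $k\ge8$, every reflector is a product of at most $cf_d(m)$ two-row transformations. With these factorizations, ROW-QR reduces any $Z$ column by column using at most $cnf_d(m)$ transformations.
\end{theorem}

\section{Lower Bound for the Discrete Laplacian}\label{sec:laplow}

We show that Theorem~\ref{thm:lapup} is optimal for $n\le m/4$. Choose $K=2^L$ with $k/8<K\le k/4$, and let
\[
\Omega=\{\lfloor k/2\rfloor+1,\dots,\lfloor k/2\rfloor+K\}^d,\qquad
z(i)=\max\{0,\;1-\operatorname{dist}_\infty(i,\Omega)/K\}.
\]
The function $z$ equals $1$ on $\Omega$, vanishes outside $\Gamma$, and satisfies $\|z\|_A^2\le cK^{d-2}$. None of the first $n$ points of $\Gamma$ lies in $\Omega$.

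Suppose that $N$ two-row transformations map $z$ into $\V_n$. Listing the intermediate vectors in reverse order gives $x_0,\dots,x_N$, with consecutive vectors differing in at most two entries, such that
\begin{equation}\label{eq:path}
x_0=0\ \text{ on }\Omega,\qquad x_N=1\ \text{ on }\Omega,\qquad\|x_t\|_A^2\le cK^{d-2}.
\end{equation}
By \eqref{eq:adv} it is enough to prove that $N\ge f_d(m)/c$.

Every entry in $\Omega$ must change, so $N\ge K^d/2$. This settles $d\ge3$. For $d=1$, every $2\times2$ principal submatrix of $A$ has smallest eigenvalue at least one. Hence $\|x_t-x_{t-1}\|_2\le\|x_t-x_{t-1}\|_A\le cK^{-1/2}$. One step changes the sum of the entries in $\Omega$ by at most $cK^{-1/2}$, and this sum must rise by $K$. So $N\ge K^{3/2}/c$.

From now on $d=2$. The idea is that a short sequence makes most points jump across a whole range of values. The remaining points can smooth the front between the low and the high points, but there are too few of them to do so at all $L$ scales.

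\paragraph{Restricting the values.}
Let $M=\lceil32N/K^2\rceil$. Since $N\ge K^2/2$, we have $M\le34N/K^2$. Divide $(0,1)$ into $M$ open intervals of length $1/M$. The sequence writes at most $2N$ values. So one of the intervals is visited by at most $2N/M\le K^2/16$ points of $\Omega$. Call these points \emph{free}, and the other points \emph{binary}.

Clip every $x_t$ to the closure of that interval, and rescale it to $[0,1]$. We obtain functions $\phi_t:\Omega\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $\phi_0=0$ and $\phi_N=1$, and binary points take only the values $0$ and $1$.
\item[(b)] $\phi_t(i)>\phi_{t-1}(i)$ for at most two points $i$.
\item[(c)] $\En_\Omega(\phi_t)\le\Lambda$, where $\Lambda=cM^2$ by \eqref{eq:path}.
\end{enumerate}
We will deduce that $L-1\le c\sqrt\Lambda$.

\paragraph{Making the sequence monotone.}
This step is the uncrossing argument of Bienstock and Seymour~\cite{BS}. Keep the set of binary points fixed. The sequences that satisfy (a)--(c) form a nonempty compact set. Choose one that minimizes $\sum_t\En_\Omega(\phi_t)$ and, subject to this, minimizes $\sum_{t,i}\phi_t(i)$.

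For $1<t<N$ let $\phi^+$ and $\phi^-$ be the entrywise maximum and minimum of $\phi_{t-1}$ and $\phi_t$. The rearrangement inequality, applied to each edge, gives
\[
\En_\Omega(\phi^+)+\En_\Omega(\phi^-)\le\En_\Omega(\phi_{t-1})+\En_\Omega(\phi_t).
\]
Replacing $\phi_t$ by $\phi^+$ preserves (a) and (b), so minimality implies $\En_\Omega(\phi^+)\ge\En_\Omega(\phi_t)$. Therefore $\En_\Omega(\phi^-)\le\En_\Omega(\phi_{t-1})$. Replacing $\phi_{t-1}$ by $\phi^-$ then preserves (a)--(c), and minimality implies $\phi^-=\phi_{t-1}$.

Thus the sequence is nondecreasing. Each binary point $i$ switches from $0$ to $1$ at a single time $\tau_i$, and at most two points switch at the same time.

\paragraph{Subdividing the square.}
We use a stopping rule of Calder\'on--Zygmund type. Starting from $\Omega$, split a square of side greater than one into its four quarters whenever at least half of the points of each quarter are binary. The leaves $D$ of the resulting tree partition $\Omega$. Their sides $w_D$ satisfy $\sum_Dw_D^2=K^2$, and at least half of the points of each leaf are binary.

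In a leaf with $w_D>1$, more than one eighth of the points are free. Such leaves cover at most $K^2/2$ points. Hence the set $\Sigma$ of one-point leaves has at least $K^2/2$ elements, all of them binary.

For $i\in\Sigma$ and $2\le j\le L$, let $B_j(i)$ be the square of the tree that has side $2^j$ and contains $i$. Call the pair $(i,j)$ \emph{balanced} if $\phi_{\tau_i}$ takes each of the values $0$ and $1$ on at least $4^j/16$ points of $\Sigma\cap B_j(i)$.

In a square of side $2^j$, order the $\sigma$ points of $\Sigma$ by switching time. When the $r$-th of them has just switched, at least $r$ have the value $1$ and at least $\sigma-r-1$ have the value $0$. So at most $4^j/8+2\le4^j/4$ of these points give unbalanced pairs. Each $j$ therefore has at most $K^2/4$ unbalanced pairs, and
\begin{equation}\label{eq:balanced}
\#\{\text{balanced pairs}\}\ge(L-1)K^2/4 .
\end{equation}

\paragraph{The energy in a balanced square.}
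Let $E_D(t)$ be the sum of $|\Delta\phi_t|^2$ over the edges of $\Omega$ with at least one end in the leaf $D$. By (c), $\sum_DE_D(t)\le2\Lambda$. We claim that every balanced pair satisfies
\begin{equation}\label{eq:iso}
2^j\le c\sum_{D\subseteq B_j(i)}w_D\min\{1,E_D(\tau_i)\}.
\end{equation}
Write $\phi=\phi_{\tau_i}$, $B=B_j(i)$ and $E_D=E_D(\tau_i)$.

The function $\xi=\min\{\phi,1-\phi\}$ satisfies $|\Delta\xi|\le|\Delta\phi|$ and vanishes on at least half of each leaf. If $\bar\xi$ is its mean on $D$, then $\sum_D\xi^2\le2\sum_D(\xi-\bar\xi)^2$, as in the derivation of \eqref{eq:sparse}. For $w\ge2$, the second smallest eigenvalue of the graph Laplacian of a square of side $w$ is $4\sin^2(\pi/(2w))\ge4/w^2$. Therefore
\begin{equation}\label{eq:poincare}
\sum_{y\in D}\xi(y)^2\le w_D^2E_D .
\end{equation}
This also holds when $w_D=1$, since then $\xi=0$ on $D$.

Next we use the device of Modica and Mortola~\cite{MM} to pass from energy to perimeter. Let $\Phi(s)=3s^2-2s^3$. It maps $[0,1]$ to itself, fixes $0$ and $1$, and satisfies $0\le\Phi'(s)\le6\min\{s,1-s\}$. On an edge with an end $y\in D$,
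\[
|\Delta\Phi(\phi)|\le6\,|\Delta\phi|\,\big(\xi(y)+|\Delta\phi|\big).
\]
Each point lies on at most four edges. By \eqref{eq:poincare} and the Cauchy--Schwarz inequality, the sum of $|\Delta\Phi(\phi)|$ over the edges of $\Omega$ that meet $D$ is at most $18w_DE_D$.

Define $v=0$ on the leaves with $w_D>1$ and $E_D>1$, and $v=\Phi(\phi)$ elsewhere. Then $0\le v\le1$, and $v=\phi$ on $\Sigma$. If $E_D>1$, then $v$ is constant on $D$, so the edges that meet $D$ contribute at most $4w_D$ to $\sum|\Delta v|$. Every other edge has both ends in leaves with $E_D\le1$, where the preceding estimate applies. Hence
\begin{equation}\label{eq:tv}
\sum_{\text{edges of }B}|\Delta v|\le18\sum_{D\subseteq B}w_D\min\{1,E_D\}.
\end{equation}
To bound the left side from below, join each ordered pair of points of $B$ by a path that runs first horizontally and then vertically. An edge lies on at most $2^{3j}$ of these paths. Since the pair $(i,j)$ is balanced,
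\[
\Big(\frac{4^j}{16}\Big)^2\le\sum_{y,y'\in B}|v(y)-v(y')|\le2^{3j}\sum_{\text{edges of }B}|\Delta v| .
\]
Together with \eqref{eq:tv} this proves \eqref{eq:iso}.

\paragraph{Summing over the scales.}
Divide \eqref{eq:iso} by $2^j$ and sum over the balanced pairs. By \eqref{eq:balanced},
\begin{equation}\label{eq:sum}
(L-1)K^2\le c\sum_{i\in\Sigma}\ \sum_{j=2}^L\ \sum_{D\subseteq B_j(i)}\frac{w_D}{2^j}\min\{1,E_D(\tau_i)\}.
\end{equation}
Consider first the terms with $2^j\le\sqrt\Lambda\,w_D$, and bound the minimum by $1$. For given $D$ and $j$, at most $4^j$ points $i$ have $D\subseteq B_j(i)$. These terms add up to at most
\[
\sum_D\ \sum_{j:\,2^j\le\sqrt\Lambda w_D}w_D2^j\le2\sqrt\Lambda\sum_Dw_D^2=2\sqrt\Lambda\,K^2 .
\]
In the other terms bound the minimum by $E_D(\tau_i)$. They add up to at most
\[
\sum_{i\in\Sigma}\sum_DE_D(\tau_i)\sum_{j:\,2^j>\sqrt\Lambda w_D}\frac{w_D}{2^j}
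\le K^2\cdot2\Lambda\cdot\frac2{\sqrt\Lambda}=4\sqrt\Lambda\,K^2 .
\]
So \eqref{eq:sum} gives $L-1\le c\sqrt\Lambda\le cM\le cN/K^2$. Since also $N\ge K^2/2$, we conclude that $N\ge m\log m/c$. Combining the three cases with \eqref{eq:adv} and Theorem~\ref{thm:lapup} gives the final result.

\begin{theorem}\label{thm:lap}
Let $A$ be the Dirichlet Laplacian on $\{1,\dots,k\}^d$ in lexicographic order, with $k\ge8$, $m=k^d$ and $1\le n\le m/4$. The least number of two-row transformations with which a panel algorithm of width one can reduce every $Z$ is
\[
\Theta(nm^{3/2})\ \text{ for }d=1,\qquad
\Theta(nm\log m)\ \text{ for }d=2,\qquad
\Theta(nm)\ \text{ for }d\ge3 .
\]
The constants depend only on $d$. For $n=1$ the lower bounds hold for every reduction of the vector $z$ above.
\end{theorem}

\section{Conclusion}

The Givens algorithm that is missing from~\cite{LL} exists for every inner product, but its length cannot be bounded in terms of $m$ and $n$ alone. In the ranges of Theorem~\ref{thm:main}, column-by-column Givens elimination and TSQR both need a factor $\Theta(\kappa(A)^{1/2})$ more transformations in the worst case than their Euclidean versions. In the standard rounding model, forming $Q$ from these transformations cannot improve the bound $u\|A\|_2\|Q\|_2^2$ by more than dimensional factors. For general inner products this supports the preference of Lowery and Langou for their PRE-CHOLQR algorithm, whose cost does not depend on $\kappa(A)$.

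The condition number does not determine the cost for an individual matrix. For the Laplacian the overhead per column has order $m^{1/2}$ in one dimension and $\log m$ in two. In three dimensions it is bounded, although $\kappa(A)$ is not.

Two questions remain. We have not determined the worst case dependence on $n$ when $b$ is much smaller than $n$ and all columns are known in advance; Section~\ref{sec:comments} shows that our dense example is then cheaper. We also have not given an upper bound on the rounding errors of ROW-QR.

\end{document}
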